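# Convergence of the Whole Sequence in Nonconvex Nonsmooth Minimization: A Cutting Plane Method and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for general nonsmooth nonconvex problems usually concern only the accumulation points of the iterates. We give a deterministic descent method whose whole sequence converges to a stationary point for every locally Lipschitz function with a compact initial level set. The method uses exact function values and needs no problem constants. In dimension $n\ge2$, the iterate after $N$ evaluations lies within distance $\rho$ of a point with a limiting subgradient of norm at most $\rho$, where $\rho=O(N^{-1/(n-1)}\log^3N)$. Up to the logarithmic factor, this rate is optimal among methods that converge on all such functions. The lower bound allows randomization, any local oracle, and the weaker Goldstein notion of stationarity.

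**Keywords:** Nonsmooth optimization, nonconvex problems, cutting planes, convergence of iterates, oracle complexity.

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{over } x\in\mathbb R^n, \tag{P}$$

where $f$ is locally Lipschitz and the level set of the starting point $x^1$ is compact. Karmitsa, Tanaka Filho and Herskovits [10] proposed a cutting plane descent method for (P) that avoids quadratic subproblems. Their main result, Theorem 4.16, states that every accumulation point of the iterates is Clarke stationary. It also assumes linear independence of the active cuts and bounds on the parameters of the method. It gives neither convergence of the sequence nor a rate.

We strengthen this conclusion by means of a different method, which is also a deterministic descent method without quadratic subproblems. Under the two assumptions on $f$ above, Theorem 4.6 shows the following.

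- The whole sequence converges.
- The limit is stationary for the limiting subdifferential, which is contained in Clarke's. With an optional probing step, the limit is a global minimizer.
- For $n\ge2$, the stationarity error of the current iterate after $N$ evaluations is $O(N^{-1/(n-1)}\log^3N)$.

Theorem 5.4 shows that no method with a local oracle, randomized or not, can guarantee both convergence and a prescribed rate $o(N^{-1/(n-1)})$ on this class.

Convergence of the whole sequence is usually derived from additional structure, since descent methods can fail to converge even on smooth functions [1]. The standard tool is the Kurdyka–Łojasiewicz inequality [2]. Recent results cover the subgradient method on definable functions [14] and bundle methods on weakly convex functions satisfying that inequality [18]. For general Lipschitz functions, convergence alone can be forced by exhaustive search with a suitable rule for ties. The question here is how fast a convergent method can be.

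Without the requirement of convergence, much is known. The randomized methods of Zhang et al. [19] and Davis et al. [5] find a $(\delta,\varepsilon)$-Goldstein stationary point in about $\delta^{-1}\varepsilon^{-3}$ calls. For $\delta=\varepsilon$ this is a rate $N^{-1/4}$, up to logarithms, in every dimension. Lower bounds exponential in the dimension are known for deterministic methods [6, 12], and for approaching a point with a small subgradient [13]. Our lower bound concerns randomized methods and Goldstein stationarity, where those obstacles are absent. The loss is caused by convergence itself.

Our planes cut a box in the space of variables, as in the work of Vavasis [17], rather than the epigraph as in [10]. The inner routine is the parallel trap of Bubeck and Mikulincer [3], in the form given by Hollender and Zampetakis [9], adapted from smooth to Lipschitz functions. The new part is the outer scheme, which makes the outputs at successive accuracies converge while their values decrease. The results concern exact arithmetic and oracle counts, and we do not claim practical efficiency in high dimension.

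Section 2 collects the tools and Section 3 states the method. Section 4 proves convergence and the rate. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Background

We first fix two measures of stationarity and a rule for ties. We then describe the trapping routine.

### 2.1 Preliminaries

Norms are Euclidean, and $B(x;r)$ is a closed ball. We write $\partial f$ for the Clarke subdifferential and $\partial_Mf$ for the limiting (Mordukhovich) subdifferential. We use the following facts about locally Lipschitz functions [4, 16].

- The map $\partial_Mf$ has a closed graph, and $\partial_Mf\subset\partial f$.
- If $w$ is a local minimizer of $f+\lambda\|\cdot-p\|$, then $\partial_Mf(w)$ contains a vector of norm at most $\lambda$.
- The Clarke subdifferential of a finite maximum or minimum lies in the convex hull of the subdifferentials of the active functions.

The Goldstein subdifferential [8] is $\partial_\rho f(x)=\operatorname{conv}\bigcup_{w\in B(x;\rho)}\partial f(w)$.

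**Definition 2.1.** The *stationarity errors* of $x$ are

$$\sigma(x)=\inf\{\rho>0\mid \operatorname{dist}(0,\partial_Mf(w))\le\rho\text{ for some }w\in B(x;\rho)\},$$

$$\Gamma(x)=\inf\{\rho>0\mid \operatorname{dist}(0,\partial_\rho f(x))\le\rho\}.$$

The second is the Goldstein modulus of Kong and Lewis [11]. Clearly $\Gamma\le\sigma$. We prove the upper bound for $\sigma$ and the lower bound for $\Gamma$, so both bounds hold for both measures.

A *box* is a product of $n$ compact intervals, some of which may be points. A *section* of a full-dimensional box is its intersection with a hyperplane perpendicular to a coordinate axis. The *middle section* bisects the longest edge, with ties resolved by the lowest coordinate index.

Halving all edges of a $d$-dimensional box $A$ a total of $k$ times gives $2^{dk}$ closed *cells of level $k$*. Fix an order for the $2^d$ children of each cell, and order the cells of each level lexicographically by their ancestors. Let $G_k(A)$ be the list of centers of the cells of level $k$, in this order, and put

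$$\mu_k(A)=\min\{f(z)\mid z\in G_k(A)\}.$$

If $f$ is $L$-Lipschitz on $A$, then

$$\min_Af\le\mu_k(A)\le\min_Af+L2^{-k}\operatorname{diam}A. \tag{1}$$

The best grid point need not converge as the grid is refined, but the first nearly best point does. This is the classical leftmost branch argument for trees.

**Lemma 2.2.** *Let $f$ be $L$-Lipschitz on a box $A$. Let $l_k\to\infty$ and $\tau_k\to\min_Af$, with $\tau_k\ge\min_Af+L2^{-l_k}\operatorname{diam}A$ for large $k$. Then the first point $a^k$ of $G_{l_k}(A)$ with $f(a^k)\le\tau_k$ converges to a minimizer of $f$ on $A$.*

*Proof.* Fix $i$, and let $C$ be the first cell of level $i$ that contains a minimizer. On each earlier cell the minimum of $f$ exceeds $\min_Af$, and hence exceeds $\tau_k$ for large $k$. By (1) applied to $C$, some point of $G_{l_k}(A)$ in $C$ has value at most $\tau_k$. Thus $a^k\in C$ for all large $k$.

Since $\operatorname{diam}C=2^{-i}\operatorname{diam}A$ and $i$ is arbitrary, the sequence is Cauchy. Its limit has value $\min_Af$. □

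### 2.2 Trapping with Parallel Planes

The following routine is adapted from [3, 9]. Its moves follow the order used in Ekeland's variational principle [7].

**Procedure 2.3.** $\mathrm{Trap}(Q,p,k,\varepsilon)$ takes a full-dimensional box $Q$, a point $p\in Q$, a level $k\ge1$ and a number $\varepsilon>0$. Set $m=2nk$, $R_0=Q$, $p_0=p$ and $\lambda_i=(1+i/m)\varepsilon$. For $i=0,\dots,m-1$ do the following.

1. Take the two sections of $R_i$ that divide a longest edge into thirds.
2. Let $p_{i+1}$ minimize $f(z)+\lambda_i\|z-p_i\|$ over the point $p_i$ and the level-$k$ grids of these sections.
3. Cut $R_i$ along the section farther from $p_{i+1}$, or either one in a tie. Let $R_{i+1}$ be the part containing $p_{i+1}$.

Return $p_m$.

**Lemma 2.4.** *The output $p'$ lies in $Q$ and satisfies*

$$f(p')+\varepsilon\|p'-p\|\le f(p). \tag{2}$$

*Suppose also that $f$ is $L$-Lipschitz on $Q$, that $f(p)<\min_{\operatorname{bd}Q}f$, and that*

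$$12n^{3/2}k2^{-k}(L+2\varepsilon)<\varepsilon. \tag{3}$$

*Then $\sigma(p')\le\max\{2\varepsilon,\sqrt n\,2^{-k}\operatorname{diam}Q\}$.*

*Proof.* Each step gives $f(p_{i+1})+\lambda_i\|p_{i+1}-p_i\|\le f(p_i)$. Summing proves (2).

For the second assertion we show by induction that

$$f(y)+\lambda_i\|y-p_i\|>f(p_i)\qquad\text{for all }y\in\operatorname{bd}R_i. \tag{4}$$

This holds for $i=0$ by assumption. Suppose that it holds for $i$. For $y\in\operatorname{bd}R_i$, the triangle inequality gives

$$f(y)+\lambda_i\|y-p_{i+1}\|>f(p_i)-\lambda_i\|p_{i+1}-p_i\|\ge f(p_{i+1}).$$

It remains to treat a point $y$ on the new facet. Let $\ell$ be the length of the edge that was cut. Then $\|y-p_{i+1}\|\ge\ell/6$, and some grid point $z$ of this facet satisfies $\|y-z\|\le\sqrt n\,\ell2^{-k}$. The choice of $p_{i+1}$ gives

$$f(z)+\lambda_i\|z-p_{i+1}\|\ge f(z)+\lambda_i\|z-p_i\|-\lambda_i\|p_{i+1}-p_i\|\ge f(p_{i+1}).$$

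Hence, by (3),

$$f(y)+\lambda_{i+1}\|y-p_{i+1}\|\ge f(p_{i+1})-(L+2\varepsilon)\sqrt n\,\ell2^{-k}+\frac{\varepsilon\ell}{6m}>f(p_{i+1}).$$

This proves (4).

By (4) with $i=m$, the function $f+2\varepsilon\|\cdot-p'\|$ attains its minimum over $R_m$ at an interior point $w$. Therefore $\operatorname{dist}(0,\partial_Mf(w))\le2\varepsilon$. Any $n$ consecutive cuts multiply the length of the longest edge by at most $2/3$. Thus $\|w-p'\|\le\sqrt n\,(4/9)^k\operatorname{diam}Q$, which completes the proof. □

## 3 Method

Calling Procedure 2.3 with decreasing tolerances produces stationary accumulation points. However, (2) bounds each move only by the decrease of $f$ divided by the tolerance, and these bounds need not be summable.

We therefore begin each iteration by enclosing the current point in a box and bisecting it. A section is accepted as a cut only if its sampled values lie clearly above the current value. If more and more cuts are accepted, the boxes force convergence.

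Otherwise, one fixed section is rejected forever. Its minimum then turns out to equal the limit of the function values. Sampling this $(n-1)$-dimensional set brings the current value so close to its limit that the remaining trapping moves are summable. The method does not need to know which case occurs.

**Algorithm 3.1.**

**Data:** Choose $x^1\in\mathbb R^n$ and decide whether probing is on or off. Put $B_j=x^1+[-j,j]^n$ for $j\ge1$. Let $K_1,K_2,\dots$ list the unit boxes of the integer lattice. For $k\ge0$ set

$$\eta_k=\sqrt k\,2^{-k},\qquad\varepsilon_k=k^22^{-k}.$$

**Step 0:** (*Initialization.*) Set $k=1$ and evaluate $f(x^1)$.

**Step 1:** (*Probe.*) If probing is off, set $u^k=x^1$. If it is on, put $l=\lceil k/2\rceil$ and concatenate $G_l(K_1),\dots,G_l(K_k)$. Let $u^k$ be the first point of this list whose value exceeds the least value in the list by at most $\eta_l$.

If $f(u^k)<f(x^k)-2\eta_{k-1}$, accept the probe and set $v^k=u^k$. Otherwise set $v^k=x^k$. In this iteration, call a box $A$ *high* if

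$$\mu_k(A)>f(v^k)+\eta_k.$$

**Step 2:** (*Enclosure.*) Find the least $j\le k$ such that $u^k,v^k\in\operatorname{int}B_j$ and all facets of $B_j$ are high. Set $Q=B_j$. If there is no such $j$, set $x^{k+1}=v^k$ and go to Step 6.

**Step 3:** (*Cutting planes.*) Repeat the following at most $k$ times. Let $H$ be the middle section of $Q$. If $H$ is not high, go to Step 4. Otherwise cut $Q$ along $H$ and keep a half containing $v^k$.

If $k$ cuts have been made, set $y^k=v^k$ and go to Step 5.

**Step 4:** (*Rejected plane.*) Let $a^k$ be the first point of $G_k(H)$ with $f(a^k)\le\mu_k(H)+\eta_k$. Set $y^k=a^k$ if $f(a^k)<f(v^k)$, and $y^k=v^k$ otherwise.

**Step 5:** (*Trapping.*) Set $x^{k+1}=\mathrm{Trap}(Q,y^k,k,\varepsilon_k)$.

**Step 6:** (*Update.*) Increase $k$ by one and go to Step 1.

**Remark 3.1.** The method needs no subgradients, no Lipschitz constant and no bound on the level set. Early cuts may be wrong, but each iteration rebuilds its boxes.

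**Remark 3.2.** Each grid can be scanned without being stored, using a second pass in Steps 1 and 4. Apart from counters, the method stores $O(n)$ real numbers.

## 4 Convergence Analysis

We first establish descent and show that the test for high boxes is eventually reliable. We then bound the stationarity error. Finally, we show that the cuts stabilize and deduce convergence. Besides local Lipschitz continuity, we make one assumption.

**Assumption 4.1.** The level set $\mathcal L=\{x\mid f(x)\le f(x^1)\}$ is compact.

Fix $J$ with $\mathcal L\subset\operatorname{int}B_J$, and let $L$ be a Lipschitz constant of $f$ on $B_J$.

**Lemma 4.1.** *The values $f(x^k)$ are nonincreasing and have a finite limit $f_\infty$. Also $f(v^k)\ge f_\infty$ and $f(v^k)\to f_\infty$. The points $u^k$ converge to some $u^*\in\mathcal L$. If probing is on, then $f(u^*)=f_\infty=\min f$.*

*Proof.* By construction and (2), $f(x^{k+1})\le f(v^k)\le f(x^k)$. Assumption 4.1 implies that $f$ attains its minimum, which proves the assertions about values. If probing is off, then $u^k=x^1$ and no probe is accepted.

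Suppose probing is on, and let $K_i$ be the first unit box containing a global minimizer. The threshold used to select $u^k$ is at least $\min f+\eta_l$, and it tends to $\min f$ by (1). For large $k$, no point of $K_1,\dots,K_{i-1}$ meets this threshold. Since $2^l\eta_l\to\infty$, Lemma 2.2 applies to $K_i$ and shows that $u^k$ tends to a global minimizer. Finally, $f(v^k)\le f(u^k)+2\eta_{k-1}$ gives $f_\infty=\min f$. □

**Lemma 4.2.** *For all large $k$, every box $A\subset B_J$ satisfies*

$$\min_Af\le\mu_k(A)\le\min_Af+\eta_k, \tag{5}$$

*and every high box $A\subset B_J$ satisfies $\min_Af>f(v^k)$.*

*A fixed box $A\subset B_J$ is high in all late iterations if $\min_Af>f_\infty$. Otherwise it is high in no late iteration.*

*Proof.* Inequality (5) follows from (1) once $\sqrt k\ge L\operatorname{diam}B_J$. For a high box it gives $\min_Af>f(v^k)\ge f_\infty$. Conversely, if $\min_Af>f_\infty$, then eventually $\mu_k(A)\ge\min_Af>f(v^k)+\eta_k$. □

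**Lemma 4.3.** *For all large $k$, Step 2 succeeds with an index $j_k\le J$, the point $x^{k+1}$ lies in the interior of the box $Q$ used in Step 5, and*

$$\sigma(x^{k+1})\le2\varepsilon_k.$$

*Proof.* We have $v^k\in\mathcal L$, $u^k\to u^*\in\mathcal L$ and $\min_{\operatorname{bd}B_J}f>f(x^1)\ge f_\infty$. By Lemma 4.2, the index $J$ eventually qualifies in Step 2.

Every facet of the final box $Q$ lies in a high facet of $B_{j_k}$ or in a high section. Hence

$$f(x^{k+1})\le f(y^k)\le f(v^k)<\min_{\operatorname{bd}Q}f,$$

and so $x^{k+1}\in\operatorname{int}Q$.

With $\varepsilon=\varepsilon_k$, condition (3) reads $12n^{3/2}(L+2\varepsilon_k)<k$, which holds for large $k$. Also $\sqrt n\,2^{-k}\operatorname{diam}B_J\le2\varepsilon_k$ for large $k$. Lemma 2.4 now gives the bound. □

**Lemma 4.4.** *One of the following holds.*

(i) *For every $i\ge0$ there is a box $Q_i$ such that, in all late iterations, Step 3 makes at least $i$ cuts and holds $Q_i$ after $i$ cuts.*

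(ii) *There is a section $H\subset B_J$ with $\min_Hf\le f_\infty$ such that all late iterations execute Step 4 on $H$.*

*Proof.* We first show that $j_k$ is eventually constant. Let

$$\mathcal J=\{j\le J\mid \min_{\operatorname{bd}B_j}f>f_\infty\text{ and }u^*\in\operatorname{int}B_j\}.$$

If $\min_{\operatorname{bd}B_j}f>f_\infty$, then $u^*\notin\operatorname{bd}B_j$, because either $u^*=x^1$ or $f(u^*)=f_\infty$. Thus, by Lemma 4.2, for large $k$ the index $j_k$ is the least $j\in\mathcal J$ with $v^k\in\operatorname{int}B_j$. Both candidates for $v^{k+1}$, namely $x^{k+1}$ and $u^{k+1}$, lie in $\operatorname{int}B_{j_k}$. Hence $j_{k+1}\le j_k$, and the initial box is eventually a fixed box $Q_0$.

Suppose that $Q_i$ has been obtained, and let $H$ be its middle section. If $\min_Hf\le f_\infty$, Lemma 4.2 gives (ii).

Otherwise, all late iterations cut along $H$. By Lemma 4.3, the point $x^{k+1}$ is interior to the half chosen in iteration $k$. The choice of half can therefore change only when a probe is accepted. If this happens finitely often, the choice stabilizes.

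If it happens infinitely often, then $u^*\in Q_i$ and $f(u^*)=f_\infty$, so $u^*\notin H$. All late accepted probes then lie on the same side of $H$, and the choice again stabilizes. This defines $Q_{i+1}$. If the induction never stops, (i) holds. □

**Lemma 4.5.** *The sequence $\{x^k\}$ converges.*

*Proof.* In case (i) of Lemma 4.4, each $Q_i$ contains all late iterates. Since a longest edge is halved at each cut, $\operatorname{diam}Q_i\to0$. The sequence is therefore Cauchy.

Consider case (ii). By (5), for large $k$,

$$f_\infty\le f(x^{k+1})\le f(y^k)\le f(a^k)\le\min_Hf+2\eta_k\le f_\infty+2\eta_k. \tag{6}$$

If probing is on, then $f(u^{k+1})\ge f_\infty\ge f(x^{k+1})-2\eta_k$, so the next probe is rejected. Thus $v^k=x^k$ for large $k$, whether probing is on or off, and $y^k\in\{x^k,a^k\}$.

Combining (2) and (6) gives

$$\|x^{k+1}-y^k\|\le\frac{2\eta_k}{\varepsilon_k}=2k^{-3/2}. \tag{7}$$

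If $y^k=x^k$ for all large $k$, convergence follows from (7).

Otherwise $y^k=a^k$ infinitely often. Lemma 2.2, with $\tau_k=\mu_k(H)+\eta_k$, shows that $a^k$ converges to a point $a^*$. Let $r(k)$ be the last index $r\le k$ with $y^r=a^r$. Then $r(k)\to\infty$, and (7) yields

$$\|x^{k+1}-a^*\|\le\|a^{r(k)}-a^*\|+\sum_{i\ge r(k)}2i^{-3/2}\longrightarrow0.\qquad\square$$

Let $x(N)$ denote the latest iterate available after $N$ function evaluations.

**Theorem 4.6.** *Let $f$ be locally Lipschitz and let Assumption 4.1 hold. Algorithm 3.1, with probing on or off, has the following properties.*

(a) *The values $f(x^k)$ are nonincreasing, and the whole sequence $\{x^k\}$ converges to a point $x^*$ with*

$$0\in\partial_Mf(x^*)\subset\partial f(x^*).$$

*If probing is on, $x^*$ is a global minimizer.*

(b) *If $n\ge2$, then*

$$\Gamma(x(N))\le\sigma(x(N))\le C_n\frac{\log^3N}{N^{1/(n-1)}}\qquad\text{for all }N\ge N_0,$$

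*where $C_n$ depends only on $n$, and $N_0$ may depend on $f$ and $x^1$.*

*Proof.* Descent and convergence follow from Lemmas 4.1 and 4.5. By Lemma 4.3 there are points $w^k\to x^*$ and vectors $s^k\in\partial_Mf(w^k)$ with $s^k\to0$. The closed graph property gives $0\in\partial_Mf(x^*)$. With probing, $f(x^*)=f_\infty=\min f$. This proves (a).

In iteration $k$, Steps 2–5 scan $O(nk)$ grids of $2^{(n-1)k}$ points each. Step 1 scans $k$ grids of $2^{n\lceil k/2\rceil}\le2^{n/2}2^{(n-1)k}$ points each, at most twice. The first $k$ iterations therefore use at most $ck2^{(n-1)k}$ evaluations, where $c\ge1$ depends only on $n$.

For large $N$, define the real number $\kappa$ by $c\kappa2^{(n-1)\kappa}=N$. Then $\kappa\le\log_2N$, and $x(N)=x^k$ for some $k\ge\kappa$. Since $t^22^{-t}$ decreases for $t\ge3$, Lemma 4.3 gives

$$\sigma(x(N))\le4k^22^{-k}\le4\kappa^22^{-\kappa}=4\kappa^2(c\kappa/N)^{1/(n-1)}.$$

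This proves (b). □

## 5 Lower Bound

We now show that a convergent method cannot have a better exponent. An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. It may return the value, the entire subdifferential, and all derivatives that exist.

A method chooses each query from a random seed and the previous answers. After $N$ calls it names an iterate $x(N)$, which need not be a query point. All these maps are assumed measurable.

### 5.1 Construction

The hard function consists of nested valleys that descend alternately to the left and to the right. Each valley is hidden in the floor of the preceding one. It can be found by sampling a cross-section, or by following the preceding valley to its lowest point. We make the second route slow with nested intervals, in the manner of Nemirovski and Yudin [15]. Kornowski and Shamir [13] earlier combined a hard univariate function with a hidden channel for a different lower bound.

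Let $n\ge2$ and write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Fix positive numbers $\bar\rho_N=o(N^{-1/(n-1)})$.

*Parameters.* Set $\alpha_0=1$, $\theta_0=1/100$ and $T_0=0$. For $j\ge1$, choose an integer $T_j>T_{j-1}$ so large that $\alpha_j=200\bar\rho_{T_j}$ satisfies

$$\alpha_j\le\theta_{j-1}\alpha_{j-1}^2,\qquad 2T_j\left(\frac{24\alpha_j}{\alpha_{j-1}}\right)^{n-1}\le2^{-j}. \tag{8}$$

This is possible because $N\bar\rho_N^{\,n-1}\to0$. Then put

$$\beta_j=\frac{2^{-j}}{4T_j},\qquad\theta_j=\frac1{10}\left(\frac{\beta_j}4\right)^{T_j}.$$

In particular, $\alpha_j\le\alpha_{j-1}/100$.

*Random choices.* Set $z_1=0\in\mathbb R^{n-1}$. In stage $j\ge1$, make the following choices with independent increments.

- Choose $z_{j+1}$ uniformly in $B(z_j;\alpha_{j-1}/2)$.
- Set $b_{j,0}=2(-1)^j$. For $i=1,\dots,T_j$, choose $b_{j,i}$ uniformly in the interval of length $\beta_j^{i-1}$ centered at $b_{j,i-1}$.

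Since $\beta_j\le1/2$,

$$|b_{j,l}-b_{j,i}|\le\beta_j^i\qquad\text{for }l\ge i. \tag{9}$$

*The function.* Define

$$C_j=[-4,4]\times B(z_j;\alpha_{j-1}),\qquad W_j(x)=\operatorname{dist}(x,C_j),\qquad m_j=(b_{j,T_j},z_{j+1}).$$

The cylinders $C_j$ are nested and have diameter less than $9$. Hence $W_j\le W_{j+1}$. Also $B(m_j;\alpha_j)\subset C_{j+1}$. Put

$$\varphi_{j,i}(t)=4^{-i}\bigl(|t-b_{j,i}|-\beta_j^i\bigr),$$

$$\psi_j(x)=\max\Bigl\{\max_{0\le i\le T_j}\varphi_{j,i}(t),\ \theta_j\|x-m_j\|\Bigr\}.$$

The function $\psi_j$ is convex, nonnegative and $1$-Lipschitz. By (9) it vanishes at $m_j$. Finally, let

$$P_j=\alpha_j(1+\psi_j),\qquad g_j=\max\{P_j,W_j\},\qquad f=\inf_{j\ge1}g_j.$$

Thus $P_j$ is the floor of the $j$th valley and $W_j$ is its wall. The function $f$ is $1$-Lipschitz. Since $f\ge W_1$, all its level sets are compact. We write $f_j=\min\{g_1,\dots,g_j\}$ and $f_0=+\infty$.

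### 5.2 Results

We first identify which pieces determine $f$ near a given point.

**Lemma 5.1.** *For every $j\ge1$ the following hold.*

(a) *If $W_j(x)\ge11\alpha_j$, then $P_j(x)<W_j(x)$. Everywhere,*

$$\max\{\alpha_j,W_j\}\le g_j\le\max\{11\alpha_j,W_j\}.$$

(b) *If $\|y-z_{j+1}\|>12\alpha_j$, then $f=f_j$ near $x=(t,y)$.*

(c) *On the open set $U_j=\{11\alpha_{j+1}<f<\alpha_{j-1}\}$, with the upper restriction omitted for $j=1$, we have $f=\min\{g_j,W_{j+1}\}$.*

*Proof.* Since $m_j\in C_j$, we have $0\le\psi_j(x)\le\|x-m_j\|\le9+W_j(x)$. Hence $\alpha_j\le P_j\le\alpha_j(10+W_j)$. Together with $\alpha_j\le1/100$, this gives (a).

Under the hypothesis of (b), $W_{j+1}>11\alpha_j$ near $x$. There, for every $l>j$,

$$g_l\ge W_{j+1}\ge\max\{11\alpha_j,W_j\}\ge g_j.$$

This proves (b).

On $U_j$, the functions $g_l$ with $l<j$ are at least $\alpha_{j-1}>f$. Moreover,

$$W_{j+1}\le\inf_{l>j}g_l\le\max\{11\alpha_{j+1},W_{j+1}\}.$$

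The middle term is at least $f>11\alpha_{j+1}$, so it equals $W_{j+1}$. This proves (c). □

The next lemma shows that a nearly stationary point lies either close to the hidden valley or at the lower end of the visible one.

**Lemma 5.2.** *If $x=(t,y)$ satisfies $\|y-z_{j+1}\|>12\alpha_j$ and $(-1)^jt\le1/2$, then $\Gamma(x)\ge\alpha_j/100$.*

*Proof.* Put $\rho=\alpha_j/100$. It suffices to show that $\operatorname{dist}(0,\partial_\rho f(x))>\rho$.

By Lemma 5.1(a) and (b), $f(x)\ge\alpha_j$. Let $l\ge1$ be the least index with $f(x)\ge\alpha_l/2$, so that $l\le j$. Since $f$ is $1$-Lipschitz, $f\ge\alpha_l/4$ on $B(x;\rho)$, and this ball lies in $U_l$.

By Lemma 5.1(c), every element of $\partial_\rho f(x)$ is a convex combination of vectors $s\in\partial\pi(x')$. Here $x'=(t',y')\in B(x;\rho)$, the function $\pi$ is one of $P_l,W_l,W_{l+1}$, and $\pi(x')=f(x')$. Convexity of $\pi$ and $\|s\|\le1$ give

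$$s^T(x-m_l)\ge\pi(x')-\pi(m_l)-\rho. \tag{10}$$

We claim that $\pi(x')-\pi(m_l)\ge\alpha_j/4$. There are three cases.

- If $\pi$ is $W_l$ or $W_{l+1}$, then $\pi(m_l)=0$. The difference equals $f(x')\ge\alpha_l/4$.
- If $\pi=P_l$ and $l<j$, then $W_{l+1}(x')\ge f(x')>0$, so $\|x'-m_l\|\ge\alpha_l$. The difference is $\alpha_l\psi_l(x')\ge\theta_l\alpha_l^2\ge\alpha_j$, by (8).
- If $\pi=P_j$, the difference is at least $\alpha_j\varphi_{j,0}(t')\ge\alpha_j(1/2-\rho)\ge\alpha_j/4$.

Hence $s^T(x-m_l)\ge24\rho$ for all $s\in\partial_\rho f(x)$. Also $\|x-m_l\|\le9+W_1(x)\le9+f(x)$. If $f(x)\le1$, it follows that $\|s\|\ge2.4\rho$.

If $f(x)>1$, then $l=1$ and only walls are active, by Lemma 5.1(a). Now (10) gives $s^T(x-m_1)\ge f(x)-2\rho\ge f(x)/2$, while $\|x-m_1\|\le10f(x)$. Thus $\|s\|\ge1/20>\rho$. □

**Lemma 5.3.** *For any method with a local oracle, with probability at least $1-2^{1-j}$ all the iterates $x(1),\dots,x(T_j)$ satisfy $\|y-z_{j+1}\|>12\alpha_j$.*

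*Proof.* Condition on the seed and on the choices of the stages before $j$. This fixes $f_{j-1}$ and $W_j$. Consider an auxiliary run in which the $i$th query, for $1\le i\le T_j$, is answered using the function

$$f^{(i)}=\min\Bigl\{f_{j-1},\ \max\Bigl\{W_j,\ \alpha_j\bigl(1+\max_{0\le l\le i}\varphi_{j,l}\bigr)\Bigr\}\Bigr\}.$$

Its $i$th query $q_i=(t_i,y_i)$ depends only on $b_{j,1},\dots,b_{j,i-1}$. Therefore

$$\Pr\bigl(|t_i-b_{j,i}|\le2\beta_j^i\bigr)\le4\beta_j.$$

The whole auxiliary run is independent of $z_{j+1}$. Each of its $T_j$ queries and $T_j$ iterates thus satisfies $\|y-z_{j+1}\|\le12\alpha_j$ with probability at most $(24\alpha_j/\alpha_{j-1})^{n-1}$. By (8) and the choice of $\beta_j$, none of these events occurs with probability at least $1-2^{1-j}$.

Suppose that none occurs. We show that $f=f^{(i)}$ near $q_i$ for each $i$. By Lemma 5.1(b), $f=f_j$ near $q_i$. If $W_j(q_i)\ge11\alpha_j$, the wall strictly exceeds both the full floor and the truncated floor, and the claim follows.

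Otherwise $\|q_i-m_j\|\le10$. Since $|t_i-b_{j,i}|>2\beta_j^i$,

$$\varphi_{j,i}(t_i)>(\beta_j/4)^i\ge10\theta_j\ge\theta_j\|q_i-m_j\|.$$

For $l>i$, inequality (9) gives

$$\varphi_{j,l}(t_i)\le4^{-i-1}\bigl(|t_i-b_{j,i}|+\beta_j^i\bigr)\le\tfrac34\varphi_{j,i}(t_i)<\varphi_{j,i}(t_i).$$

All omitted terms of $\psi_j$ are therefore inactive near $q_i$, which proves the claim.

By locality and induction on $i$, the actual and auxiliary runs agree through call $T_j$. □

**Theorem 5.4.** *Let $n\ge2$, and let $\rho_N>0$ satisfy $\rho_N=o(N^{-1/(n-1)})$. For every deterministic or randomized method with a local oracle, there is a $1$-Lipschitz function on $\mathbb R^n$ with compact level sets on which, with probability one, at least one of the following statements fails:*

(i) *the sequence $\{x(N)\}$ converges;*

(ii) $\min_{i\le N}\Gamma(x(i))=O(\rho_N)$.

*Proof.* Use the construction with $\bar\rho_N=(\rho_NN^{-1/(n-1)})^{1/2}$. Then $\bar\rho_N=o(N^{-1/(n-1)})$ and $\rho_N=o(\bar\rho_N)$.

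By the Borel–Cantelli lemma, the conclusion of Lemma 5.3 holds almost surely for all large $j$. Write $t(i)$ for the first coordinate of $x(i)$. Since $\bar\rho_{T_j}<\alpha_j/100$, Lemma 5.2 shows that, for all large $j$,

$$i\le T_j\ \text{ and }\ \Gamma(x(i))\le\bar\rho_{T_j}\quad\Longrightarrow\quad(-1)^jt(i)>\tfrac12. \tag{11}$$

In particular, no iterate has $\Gamma(x(i))=0$, because (11) would then apply to it for both parities of $j$.

Suppose that (ii) holds. For every large $j$ there is an index $i_j\le T_j$ with $\Gamma(x(i_j))\le\bar\rho_{T_j}$. These errors are positive and tend to zero, so $i_j\to\infty$. By (11), the first coordinate exceeds $1/2$ infinitely often and is below $-1/2$ infinitely often. Hence (i) fails.

This holds almost surely over the choice of $f$ and the seed. By Fubini's theorem, there is a fixed $f$ for which it holds for almost every seed. □

**Remark 5.1.** For $n\ge6$, the rate $N^{-1/4}$, multiplied by any power of $\log N$, is $o(N^{-1/(n-1)})$. In these dimensions, no modification of the methods in [5, 19] that uses a local oracle can keep their rate and converge on every Lipschitz function with compact level sets. This remains true if the rate is required only of the best iterate.

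## 6 Conclusions

For locally Lipschitz functions with a compact initial level set, stationarity of accumulation points can be strengthened to convergence of the whole sequence, while keeping determinism and descent. In dimension $n\ge2$, the best stationarity rate compatible with convergence on this class is $N^{-1/(n-1)}$, up to a factor $\log^3N$. Neither subgradients nor randomization improve the exponent, and requiring the limit to be a global minimizer does not worsen it.

We have not determined whether a logarithmic factor is necessary. The corresponding question for functions with Lipschitz gradients is also left open.
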